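# Monotone schedules on local clocks: the optimal convergence exponent of quadratic-penalty distributed SGD is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the penalty-based distributed stochastic gradient descent (SGD) algorithm of Redder, Ramaswamy and Karl, every agent reads its step size and its vanishing penalty parameter off its own update counter. We determine how fast this algorithm can be made to converge for smooth, strongly convex objectives with affine equality constraints and the quadratic penalty. We construct one two-agent problem, with exact gradients and a perfect network, on which no nonincreasing schedule has error $O(n^{-\theta})$ with $\theta>1/4$. An arbitrarily small difference between the clock rates suffices. On the same problem, a power-law penalty parameter does not lead to the solution at all. Conversely, every $\theta<1/4$ is attained almost surely by a nonincreasing schedule with doubly exponential epochs. This holds under bounded gradient noise, age of information up to $\sqrt n$, and clocks that tick a positive fraction of the time in windows of length about $\sqrt n$. If the agents read the penalty parameter off the largest timestamp they hold, every $\theta<1/2$ is attained under the same conditions.

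## I. Introduction

Suppose that $D$ agents each control one block $x_i$ of a vector $x\in\mathbb R^d$ and must jointly find

$$x^*=\operatorname*{argmin}_{x\in\mathcal X}F(x),\qquad F(x)=\mathbb E_\xi[f(x,\xi)].\tag{1}$$

Redder, Ramaswamy and Karl [1] replace the constraint by a penalty function $P$. At the $k$-th tick of its own clock, an agent takes a stochastic gradient step of size $a(k)$ on $b(k)F+P$, where $b(k)\to0$. It uses the latest values it has received from the other agents. The analysis in [1] concentrates on the network, and in particular on showing that the age of information (AoI) is eventually at most $\sqrt n$. It gives no rate.

The local clocks cause a difficulty that remains even on a perfect network. An agent with a faster clock uses a smaller $b$, so the agents never minimise the same function. The main question of this paper is which rate survives this disagreement when the *schedule* $(a,b)$ is chosen in the best possible way.

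Local counters are a standard device for step sizes [4]. The sequels [2], [3] of [1] weaken the AoI conditions considerably, but treat unconstrained iterations with a common counter. Rates for penalty methods with varying parameters are given in [5]–[8], again with a common counter. Kannan and Shanbhag [9] allow agent-specific regularisation sequences under a coordination requirement.

It is also known that disagreement about constraints can do harm. Agent-specific multipliers or penalty parameters lead to generalised Nash equilibria [10], [11], which need not solve (1). Disagreement on dual variables can prevent convergence of asynchronous primal-dual methods [12]. We know of no earlier rate for a vanishing penalty parameter that runs on local clocks, and of no lower bound that covers all monotone schedules.

*Main contribution:* For strongly convex problems with affine equality constraints and the quadratic penalty, under the assumptions of Section III, the best exponent of a monotone schedule is $1/4$.

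- Theorem 1 excludes every larger exponent. It also shows that the usual schedules, products of powers and logarithms, have no polynomial rate.
- Theorem 2 attains every smaller exponent with a schedule that lowers $b$ only at the counts $2^{2^j}$.
- Theorem 3 attains every exponent below $1/2$ by using the timestamps that the protocol of [1] already transmits.

The value $1/4$ has a simple origin. The parameter $b$ can be lowered safely only while $a$ is so small that the agents hardly move. A monotone step size cannot recover afterwards, so the next progress comes only after a long wait. The logarithms of these waiting times obey the inequality of the online bidding problem, whose optimal competitive ratio is $4$ [13].

## II. Preliminaries

Time slots are $n=0,1,\dots$, and *window* $k$ consists of the slots $k^2\le n<(k+1)^2$. Norms are Euclidean. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, the schedule and the realised clocks and AoI, but not on time. We say that the iterates *have rate* $\theta$ if $\|x^n-x^*\|=O(n^{-\theta})$. This is a guarantee for the current iterate at all times.

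## III. Problem setup

### A. Asynchronous local updates

Let $Y^n$ be the set of agents whose clocks tick in slot $n$, and let $\nu(n,i)$ be the number of ticks of agent $i$ before slot $n$. With AoI variables $\tau_{ji}(n)\in\{0,\dots,n\}$, the belief vector of agent $i$ is $\hat X_i^n=(x_1^{n-\tau_{1i}(n)},\dots,x_D^{n-\tau_{Di}(n)})$. The iteration of [1], without additive computation errors, is

$$x_i^{n+1}=x_i^n-a(\nu(n,i))\,\mathbb 1_{Y^n}(i)\Big(b(\nu(n,i))\nabla_{x_i}f(\hat X_i^n,\xi^n)+\nabla_{x_i}P(\hat X_i^n)\Big).\tag{2}$$

### B. Assumptions

**(B1) Problem.** $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient. The samples $\xi^n$ are i.i.d., and $\nabla f(x,\xi)-\nabla F(x)$ has mean zero and is uniformly bounded. The set $\mathcal X=\{x:Ax=\zeta\}$ is nonempty, $A\ne0$, and $P(x)=\frac12\|Ax-\zeta\|^2$.

**(B2) Clocks and network.** The clocks and AoI variables are jointly independent of the samples. Almost surely:

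1. $\tau_{ji}(n)\le\sqrt n$ for all $i,j$ and all large $n$.
2. For some $\lambda\in(0,1]$ and all large $k$, every agent ticks in at least a fraction $\lambda$ of the slots of window $k$.

**(B3) Monotone schedule.** The sequences $a,b$ take values in $(0,1]$, and $b$ is nonincreasing. For some $\kappa\ge1$ we have $a(n)\le\kappa a(m)$ whenever $m\le n$.

The first part of (B2) is the conclusion of [1, Theorem 1]. The second part holds, for example, when each agent ticks independently in each slot with its own fixed positive probability. It strengthens the condition $\liminf\nu(n,i)/n>0$ of [1], and Remark 3 shows that some strengthening is needed. Apart from the normalisation $b\le1$, (B3) is a part of assumption (A3) of [1]. We do not assume that the iterates are bounded.

## IV. Analysis of iteration (2)

### A. A two-agent problem

Let $x=(y_1,y_2,z_1,z_2)$. Agent 2 controls $y_2$ and agent 1 controls the other three coordinates. Put $\varphi(s,t)=\frac12s^2+s-t+\frac12(s-t)^2$ and

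$$F(x)=\frac{\varphi(y_1,y_2)+\varphi(z_1,z_2)}8,\qquad P(x)=\frac{(y_1-y_2)^2+(z_1-z_2)^2}{16}.\tag{3}$$

Gradients are exact, all AoI variables are zero, and $x^0=(1,1,1,1)$. Then (B1) holds and $x^*=0$.

Agent 1 ticks in every slot. Let $\chi_n\in\{0,1\}$ indicate the ticks of agent 2, and write $\nu(n)=\nu(n,2)$.

**Definition 1.** The clock of agent 2 is **lagging** if
$$0<\liminf \nu(n)/n\le\limsup\nu(n)/n<1$$
and the wait from slot $n$ until its next tick is $O(\log n)$.

A clock that skips every $R$-th slot is lagging for every $R\ge2$. So is, almost surely, a clock that ticks independently with a fixed probability in $(0,1)$. Both examples satisfy (B2).

For the rest of this subsection, fix a lagging clock and a schedule satisfying (B3). Choose $\rho\in(0,1)$ with $\nu(n)\le\rho^2n$ for large $n$. Define

$$\alpha=\frac{a(1+b)}8\le\frac14,\qquad \beta=\frac b{1+b}\le\frac12,\qquad g=\alpha\beta=\frac{ab}8 .$$

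The sequence $\beta$ is nonincreasing, and $\alpha$ and $g$ satisfy the same $\kappa$-inequality as $a$. In the variables $p^n=y_1^n$ and $q^n=y_2^n-\beta(\nu(n))$, iteration (2) reads

$$\begin{aligned}
p^{n+1}&=(1-\alpha(n)-g(n))\,p^n+\alpha(n)q^n+\alpha(n)\big[\beta(\nu(n))-\beta(n)\big],\\
q^{n+1}&=q^n+\chi_n\alpha(\nu(n))(p^n-q^n)+\big[\beta(\nu(n))-\beta(\nu(n+1))\big].
\end{aligned}\tag{4}$$

Both square brackets are nonnegative, so errors created at different times cannot cancel. Put $m^n=\min\{p^n,q^n\}$. The first lemma says that errors persist until the sum of $g$ has grown.

**Lemma 1.** We have $m^n\ge0$ for all $n$. For $1\le u\le w$,

$$\|x^w\|\ge\max\Big\{m^u,\frac{\beta(u-1)}2\Big\}\exp\Big(-2\sum_{n=u}^{w-1}g(n)\Big).$$

*Proof.* We have $m^0\ge0$, and (4) gives inductively $m^{n+1}\ge(1-g(n))m^n\ge0$.

The pair $z$ obeys (4) with $\chi_n\equiv1$ and $\nu(n)=n$. Hence $z_1^n\ge0$ and $z_2^n\ge\beta(n)$. The sum $s^n=z_1^n+z_2^n$ satisfies
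$$s^{n+1}=s^n-g(n)z_1^n\ge\max\{(1-g(n))s^n,\ \beta(n)\}.$$
The claim follows from $\|x^w\|\ge\max\{m^w,s^w/2\}$ and $1-g\ge e^{-2g}$. ∎

The second lemma says that disagreement about $b$ pushes both agents along the constraint set.

**Lemma 2.** Let $\delta_u\ge\dots\ge\delta_v\ge0$. Suppose that $\beta(\nu(n))-\beta(n)\ge\delta_n$ and $\beta(n)p^n\le\delta_n/2$ for $u\le n<v$. Then
$$\sum_{n=u}^{v-1}\chi_n\alpha(n)\delta_n\le\kappa\,(4m^v+\delta_u).$$

*Proof.* Put $\tilde m^n=\min\{p^n-\delta_n/4,\ q^n\}$. By (4) and the hypotheses,
$$p^{n+1}\ge(1-\alpha(n))p^n+\alpha(n)q^n+\frac{\alpha(n)\delta_n}2\ge\tilde m^n+\frac{\delta_n}4+\frac{\alpha(n)\delta_n}4,$$
and $q^{n+1}\ge\tilde m^n+\chi_n\alpha(\nu(n))\delta_n/4$. Since $\alpha(\nu(n))\ge\alpha(n)/\kappa$ and $\delta_{n+1}\le\delta_n$, we get
$$\tilde m^{n+1}\ge\tilde m^n+\frac{\chi_n\alpha(n)\delta_n}{4\kappa}.$$
Sum over $n$, and use $\tilde m^u\ge-\delta_u/4$ and $\tilde m^v\le m^v$. ∎

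We now single out the times at which the schedule lowers $b$ noticeably and the times at which it can remove errors.

**Definition 2.** A time $n\ge3$ is a **drop** if $\beta(n)\le(1-\log^{-2}n)\,\beta(\lfloor\rho n\rfloor)$. It is **active** if $n\,g(n)\ge\log^{-2}n$.

**Lemma 3.** Suppose that the iterates have rate $\theta>0$.

1. If $w$ is large and $(w,n]$ contains no drop, then $\beta(n)\ge\beta(w)/2$.
2. There are infinitely many drops and infinitely many active times.
3. Let $u$ be a large drop, let $v=\lfloor u/\rho\rfloor$, and let $w$ be the first active time with $w\ge v$. Then

$$v\,g(v)\le Cu^{-\theta}\log^3u,\tag{5}$$

$$\beta(u-1)\le Cw^{-\theta},\qquad \frac{\beta(u-1)}{\beta(w)}\le C\,\frac{w^{1-\theta}}{u}\log^5w.\tag{6}$$

*Proof.* *Part 1.* Starting at $n$, apply $k\mapsto\lfloor\rho k\rfloor$ until the value is at most $w$. None of the visited times above $w$ is a drop. The sum of $\log^{-2}k$ over these times is at most $\sum_{i\ge0}(\log w+i\log(1/\rho))^{-2}$, which is below $1/2$ for large $w$. Multiplying the inequalities $\beta(k)\ge(1-\log^{-2}k)\beta(\lfloor\rho k\rfloor)$ proves the claim.

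*Part 2.* Lemma 1 with $u=w=n$ gives $\beta(n-1)=O(n^{-\theta})$. By Part 1 there are infinitely many drops. Lemma 1 with $u=1$ gives $\sum g(n)=\infty$. Since $\sum1/(n\log^2n)<\infty$, there are infinitely many active times.

*Part 3.* Put $\delta=\beta(u-1)/\log^2u$. For $u\le n<v$ we have $\nu(n)\le\lfloor\rho u\rfloor$, so
$$\beta(\nu(n))-\beta(n)\ge\beta(\lfloor\rho u\rfloor)-\beta(u)\ge\delta.$$
Also $\beta(n)p^n\le C\beta(u-1)u^{-\theta}\le\delta/2$ for large $u$. Thus Lemma 2 applies with $\delta_n\equiv\delta$.

Let $S=\sum_{n=u}^{v-1}\alpha(n)$. Apart from the first $O(\log u)$ slots, every slot of $[u,v)$ lies at most $O(\log u)$ slots after a tick of agent 2 in $[u,v)$. The $\kappa$-inequality therefore gives $S\le C\log u\,\big(1+\sum_{n=u}^{v-1}\chi_n\alpha(n)\big)$. With Lemma 2,

$$\sum_{n=u}^{v-1}g(n)\le\beta(u-1)S\le C\log^3u\,\big(m^v+\beta(u-1)\big).\tag{7}$$

The right side is $O(u^{-\theta}\log^3u)$, and the left side is at least $(v-u)g(v)/\kappa$. This proves (5).

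No time in $[v,w)$ is active. Together with (7), this gives $\sum_{n=u}^{w-1}g(n)\le1$ for large $u$. Lemma 1, started at $u$ and at $v$, now shows that $\beta(u-1)$ and $m^v$ are both at most $Cw^{-\theta}$. This is the first bound in (6), and it improves (7) to $\beta(u-1)S\le Cw^{-\theta}\log^3u$. Finally, $w$ is active, so
$$S\ge c\,u\,\alpha(w)\ge\frac{c\,u}{w\,\beta(w)\log^2w}.$$
The second bound in (6) follows. ∎

### B. Main results

**Theorem 1.** Consider problem (3) with a lagging clock and any schedule satisfying (B3).

1. For every $\theta>1/4$, $\ \limsup_n n^\theta\|x^n-x^*\|=\infty$.
2. If $\log(a(n)b(n))/\log n$ has a limit in $[-\infty,0]$, the same holds for every $\theta>0$.
3. If $\sum a(n)b(n)<\infty$, or if $n^\gamma b(n)$ has a positive finite limit for some $\gamma>0$, then $x^n$ does not converge to $x^*$.

*Proof.* *Part 1.* Suppose that the iterates have rate $\theta>1/4$. Choose a large $w_0$. Let $u_j$ be the first drop after $w_{j-1}$, and let $w_j$ be the active time that Lemma 3 associates with $u_j$. Put
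$$\sigma_j=\log w_j,\qquad B_j=-\log\beta(u_j-1),\qquad Z_j=\sigma_1+\dots+\sigma_j.$$
Part 1 of Lemma 3 gives $\beta(u_{j+1}-1)\ge\beta(w_j)/2$. Since $u_j>w_{j-1}$, the bounds (6) become
$$B_j\ge\theta\sigma_j-C,\qquad B_{j+1}\le B_j+(1-\theta)\sigma_j-\sigma_{j-1}+5\log\sigma_j+C.$$
Summing the second inequality and using $\sigma_j\to\infty$ gives $B_{j+1}\le\sigma_j-\theta Z_j+o(Z_j)$. With the first inequality, $\theta Z_{j+1}\le\sigma_j+o(Z_j)$. Hence, for any fixed $\theta'\in(1/4,\theta)$ and all large $j$,

$$\sigma_1+\dots+\sigma_{j+1}\le\sigma_j/\theta'.\tag{8}$$

This says that the bids $\sigma_j$ are eventually $1/\theta'$-competitive for online bidding, and we finish with the classical argument for that problem [13]. By (8),
$$\theta'Z_{j+1}\le Z_j-Z_{j-1}\le\frac{Z_j^2}{4Z_{j-1}}.$$
The ratios $Z_{j+1}/Z_j$ therefore shrink at least by the factor $1/(4\theta')<1$ at each step. This is impossible, because they are at least $1$.

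*Part 2.* Suppose that the iterates have rate $\theta>0$. The active times give $\limsup\log g(n)/\log n\ge-1$. Inequality (5) gives $\liminf\log g(n)/\log n\le-1-\theta$. So there is no limit.

*Part 3.* If $\sum g(n)<\infty$, Lemma 1 with $u=1$ bounds $\|x^n\|$ away from zero.

Now let $b$ be asymptotically a power, and suppose that $x^n\to0$. For some $\varepsilon>0$ and all large $n$, we have $\beta(\nu(n))-\beta(n)\ge\varepsilon\beta(n)$ and $p^n\le\varepsilon/2$. Lemma 2 with $\delta_n=\varepsilon\beta(n)$ and $v\to\infty$ gives $\sum\chi_ng(n)<\infty$. There is an integer $K$ such that, for every $r\ge1$, the $r$-th tick of agent 2 occurs by slot $Kr$. Hence
$$\sum_{n\ge K}g(n)\le\kappa K\sum_{r\ge1}g(Kr)\le\kappa^2K\sum_n\chi_ng(n)<\infty,$$
and the first case gives a contradiction. ∎

Optimal bidding doubles its bids, which here means squaring the epoch lengths. Let $T_j=2^{2^j}$ and fix an integer $N\ge3$. For $T_j\le k<T_{j+1}$ define

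$$a(k)=\min\{T_j^{-1},\ T_j^{2N-2}k^{-N}\},\qquad b(k)=T_j^{-(1-2/N)}.\tag{9}$$

For $k<2$ use the values at $k=2$. In each epoch the step size is constant until $k=T_j^{2-1/N}$ and then falls to $1/T_{j+1}$. Only then is $b$ lowered.

**Theorem 2.** The schedule (9) is nonincreasing, with $\sum a(k)=\infty$ and $\sum a(k)^2<\infty$. Under (B1) and (B2), from every starting point, iteration (2) with this schedule satisfies
$$\|x^n-x^*\|=O\big(n^{-\frac14+\frac1{2N}}\big)\quad\text{almost surely}.$$

The proof is in the Appendix. The schedule uses no knowledge of the problem or of the clock rates.

**Remark 1.** Theorem 1 also holds for the inequality constraints $y_1\ge y_2$, $z_1\ge z_2$ with the corresponding one-sided quadratic penalty, which is the type used in the experiment of [1]. The solution is still $0$. Since $y_1^n,z_1^n\ge0$, induction in (2) shows that $y_2^n\ge y_1^n$ and $z_2^n\ge z_1^n$. The two penalties therefore generate the same iterates.

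**Remark 2.** Assumption (A3) of [1] requires $\sum a(n)^2<\infty$ and $b(n)/a(n)\to0$, which forces $\sum a(n)b(n)<\infty$. Consider the pair $z$ alone, shared by two agents that tick in every slot. The proof of Lemma 1 shows that it then stays bounded and stays away from the solution. So [1, Theorem 2] does not hold as stated when its error bound $\varepsilon$ is small. The schedule (9) satisfies all of (A3) except $b(n)/a(n)\to0$.

**Remark 3.** If the clocks satisfy only $\liminf\nu(n,i)/n>0$, no schedule satisfying (B3) guarantees a positive rate. In problem (3), let the agents take turns, one of them ticking alone throughout each interval $[2^j,2^{j+1})$. A rate $\theta>0$ for the pair $z$ forces $\beta(k)=O(k^{-\theta})$, as in Lemma 1.

During a turn of agent 2, $\min\{y_1,y_2\}$ does not decrease. During a turn of agent 1, $1+y_1$ moves towards $(1+y_2)/(1+\beta)$ without overshooting. So turn $j$ divides $1+\min\{y_1,y_2\}$ by at most $1+O(2^{-j\theta})$. These factors have a finite product, and $y$ stays away from $0$ if it starts large enough.

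## V. A practical remedy

In the protocol of [1], every block travels with the local timestamp of its owner. Agent $i$ therefore knows
$$\hat\nu(n,i)=\max_j\nu(n-\tau_{ji}(n),j)$$
without further communication. Taking such a maximum is the idea behind Lamport's logical clocks [14], and counters are used in [12] to keep dual variables consistent. Here it shortens the disagreement about $b$ from order $n$ slots to order $\sqrt n$.

**Theorem 3.** Let $0<\varepsilon<1/4$. Put $a(k)=(k+1)^{-1/2-\varepsilon}$, $b(0)=1$, and $b(k)=2^{-j(1/2-2\varepsilon)}$ for $2^j\le k<2^{j+1}$. In (2), replace $b(\nu(n,i))$ by $b(\hat\nu(n,i))$. Under (B1) and (B2), almost surely $\|x^n-x^*\|=O(n^{-1/2+2\varepsilon})$.

The proof is in the Appendix. The step sizes still run on the local clocks, so the barrier of Theorem 1 is caused by the indexing of $b$.

## VI. Conclusion and future work

Under (B1) and (B2), the supremum of the rates that a monotone local-clock schedule can guarantee is $1/4$. A better network does not raise this value: the lower bound has zero AoI, while the upper bound tolerates AoI $\sqrt n$. Sharing the index of the penalty parameter gives every rate below $1/2$.

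We have not decided whether the endpoint $1/4$ is attained. The upper bound for inequality or nonlinear constraints, and the best exponent for other penalty functions, also remain open.

## Appendix: Proofs of Theorems 2 and 3

The notation of Section IV-A is not used here. We condition on the clocks and the AoI variables, so that only the samples are random. Constants never depend on the value of the penalty parameter. In Lemmas 4–6 we assume (B1), (B2) and

$$a\text{ is nonincreasing},\quad a(n)\le Ca(2n),\quad\sqrt n\,a(n)\to0,\quad\textstyle\sum a(n)=\infty.\tag{10}$$

Put $H(m,n)=\sum_{k=m}^{n-1}a(k)$ and $h_k=H(k^2,(k+1)^2)$, so that $h_k\to0$. Let $\Lambda_n$ be the diagonal matrix with entries $a(\nu(n,i))\mathbb 1_{Y^n}(i)$ in block $i$. For large $n$ we have $\lambda n/2\le\nu(n,i)\le n$, hence $a(n)\le a(\nu(n,i))\le Ca(n)$. Therefore, for large $n$ and $k$,

$$\|\Lambda_n\|\le Ca(n),\qquad\sum_{n\text{ in window }k}\Lambda_n\succeq c\,h_kI.\tag{11}$$

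For a map $\Psi:\mathbb R^d\to\mathbb R^d$ and a path $y$, let $[\Psi(y)]^n$ be the vector whose $i$-th block is $\Psi_i(y_1^{n-\tau_{1i}(n)},\dots,y_D^{n-\tau_{Di}(n)})$. For $n$ in a late window $k$, it involves only times from $(k-1)^2$ on.

The first lemma is a form of the usual descent estimate for partially asynchronous iterations [15, Ch. 7].

**Lemma 4.** Let $G$ have minimum $0$ and an $L'$-Lipschitz gradient, and let $\|\nabla G\|^2\ge\gamma G$ with $0<\gamma\le1$. Suppose that in window $k$
$$y^{n+1}=y^n-\Lambda_n\big([\nabla G(y)]^n+e^n\big),\qquad\|e^n\|\le\omega.$$
Put $o_k=\max_{k^2\le n\le(k+1)^2}\|y^n-y^{k^2}\|$ and $V_k=G(y^{k^2})+o_{k-1}^2$. Then, for $k\ge k_0$,
$$o_k\le Ch_k\big(\sqrt{V_k}+\omega\big),\qquad V_{k+1}\le(1-c\gamma h_k)V_k+Ch_k\omega^2.$$
Here $k_0,c,C$ depend on $G$ only through $L'$.

*Proof.* Let $t=\|\nabla G(y^{k^2})\|$, so that $t^2\le2L'V_k$. Throughout the window, $[\nabla G(y)]^n+e^n$ differs from $\nabla G(y^{k^2})$ by at most $C(o_{k-1}+o_k)+\omega$. By (11), $o_k\le Ch_k(t+o_{k-1}+o_k+\omega)$. For large $k$ this gives
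$$o_k\le Ch_k(t+o_{k-1}+\omega),$$
and the first claim follows. Smoothness and (11) now give
$$V_{k+1}\le G(y^{k^2})-ch_kt^2+Ch_kt\,(h_kt+o_{k-1}+\omega)+Co_k^2 .$$
By Young's inequality, for large $k$,
$$V_{k+1}\le G(y^{k^2})-\tfrac c2h_kt^2+Ch_k(o_{k-1}^2+\omega^2).$$
The second claim follows from $t^2\ge\gamma G(y^{k^2})$ and $h_k\to0$. ∎

For a number $b\in(0,1]$, let $x_b$ minimise $bF+P$, and let $G_b=bF+P-\min(bF+P)$. With $\Delta=x-x_b$,

$$\nabla G_b(x)=A^\top A\Delta+b\big(\nabla F(x)-\nabla F(x_b)\big),\tag{12}$$

$$\tfrac{\mu b}2\|\Delta\|^2\le G_b(x)\le\tfrac{Lb}2\|\Delta\|^2+\tfrac12\|A\Delta\|^2,\qquad\|\nabla G_b\|^2\ge2\mu b\,G_b.\tag{13}$$

By optimality, $\nabla F(x^*)=-A^\top A\psi$ for some $\psi$. Then $\|\nabla G_b(x^*+b\psi)\|\le Lb^2\|\psi\|$, and strong convexity gives

$$\|x_b-x^*\|\le Cb.\tag{14}$$

The condition number of $G_b$ can be of order $1/b$, so Lemma 4 alone would allow distances to grow by a factor $b^{-1/2}$. The next lemma removes this factor. Its first stage uses a path-length argument going back to Polyak [16].

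**Lemma 5.** Let $b\le b_0$ and $l\ge l_0$, for suitable constants $b_0,l_0$. Suppose that $\|y^n-x_b\|\le R$ for $(l-1)^2\le n\le l^2$, and that for $n\ge l^2$
$$y^{n+1}=y^n-\Lambda_n\big([\nabla G_b(y)]^n+e^n\big),\qquad\|e^n\|\le br.$$
Then $\|y^n-x_b\|\le C\big(R\exp(-cbH(l^2,n))+r\big)$ for all $n\ge l^2$.

*Proof.* Write $\Delta^n=y^n-x_b$ and $H_k=H(l^2,k^2)$. Let $k_*$ be the first $k$ with $H_k\ge b^{-1/2}$, so that $H_{k_*}\le2b^{-1/2}$. Let $U$ be the maximum of $\|\Delta^n\|$ over $(l-1)^2\le n\le k_*^2$.

*First stage: $l\le k<k_*$.* By (12), the path $\Delta$ satisfies the hypothesis of Lemma 4 with $G(\Delta)=\frac12\|A\Delta\|^2$ and $\omega=Cb(U+r)$. Here $\gamma$ depends only on $A$. Call the resulting potential $V_k'$. Since $V'_l\le CR^2$, we get
$$V'_k\le CR^2\exp(-cH_k)+C\omega^2\qquad(l\le k\le k_*).$$
Summing the bounds on $o_k$ gives
$$U\le R+C\sum_{k=l}^{k_*-1}h_k\big(R\exp(-cH_k/2)+\omega\big)\le CR+C\sqrt b\,(U+r).$$
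For small $b$ it follows that $U\le C(R+r)$, and then $V'_{k_*}\le Cb(R+r)^2$.

*Second stage: $k\ge k_*$.* Apply Lemma 4 with $G=G_b$, $\gamma=2\mu b$ and $\omega=br$. By (13), $V_{k_*}\le LbU^2/2+V'_{k_*}\le Cb(R+r)^2$. Since $bH_{k_*}\le2$,
$$V_k\le Cb(R+r)^2\exp(-cbH_k)+Cbr^2.$$
In window $k$ we have $\|\Delta^n\|\le\sqrt{2V_k/(\mu b)}+o_k$, which proves the claim for $n\ge k_*^2$. For smaller $n$ it follows from the bound on $U$. ∎

**Lemma 6.** Let $b_j\downarrow0$, and let $k_j\le l_j<k_{j+1}$ be integers. Run (2) with penalty parameters chosen so that, for large $j$, every agent uses a value at most $b_{j-1}$ in the slots $[k_j^2,l_j^2)$ and the value $b_j$ in the slots $[l_j^2,k_{j+1}^2)$. Suppose that $b_j,k_j,l_j$ do not depend on the samples, and that

$$H(k_j^2,l_j^2)=O(1),\qquad\frac{b_jH(l_j^2,k_{j+1}^2)}{\log(1/b_j)}\to\infty,\qquad a(l_j^2)\log k_{j+1}=O(b_j).\tag{15}$$

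Then, almost surely, $\max_{k_j^2\le n\le k_{j+1}^2}\|x^n-x^*\|=O(b_{j-1})$.

*Proof.* Let $R_j$ be the maximum of $\|x^n-x^*\|$ over $(k_j-1)^2\le n\le k_j^2$.

*First part: the slots $[k_j^2,l_j^2)$.* Let $E_n$ be the largest error between times $(k_j-1)^2$ and $n$. Since $\nabla P(x^*)=0$ and the noise is bounded, $E_{n+1}\le E_n+Ca(n)(E_n+b_{j-1})$. The first condition in (15) gives $E_{l_j^2}\le C(R_j+b_{j-1})$.

*Second part: the noise in the slots $[l_j^2,k_{j+1}^2)$.* With $b=b_j$, the iteration reads
$$x^{n+1}=x^n-\Lambda_n\big([\nabla G_b(x)]^n+bM^{n+1}\big),$$
where the $M^{n+1}$ are bounded martingale differences. Define $\eta^n=0$ for $n\le l_j^2$, and afterwards
$$\eta^{n+1}=\eta^n-\Lambda_n\big([(bI+A^\top A)\eta]^n+bM^{n+1}\big).$$
By linearity, $\eta^n=-b\sum_{m=l_j^2}^{n-1}\Phi(n,m)\Lambda_mM^{m+1}$. Here the deterministic matrix $\Phi(n,m)$ is the response at time $n$ to an impulse at time $m+1$.

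Since $h_k\to0$, an impulse grows by at most a factor $2$ until the end of the window that contains $m$. From there on, apply Lemma 5 with objective $\frac12\|x\|^2$, $\zeta=0$ and $r=0$. This gives $\|\Phi(n,m)\|\le C\exp(-cbH(m,n))$.

The terms of $\eta^n$ thus have deterministic bounds whose squares sum to at most
$$Cb\,a(l_j^2)\sum_mb\,a(m)\exp(-2cbH(m,n))\le Cb\,a(l_j^2).$$
By the Azuma–Hoeffding inequality in each coordinate, $\|\eta^n\|^2\le Cb\,a(l_j^2)\log n$ with probability at least $1-2d/n^2$. By the Borel–Cantelli lemma and the third condition in (15), almost surely, for all large $j$, we have $\|\eta^n\|\le Cb_j$ up to time $k_{j+1}^2$.

*Third part: contraction.* In these slots, $y=x-\eta$ satisfies the recursion of Lemma 5 with
$$e^n=b\big([\nabla F(x)]^n-[\nabla F(y)]^n-[I\eta]^n\big),\qquad\|e^n\|\le Cb^2.$$
Continue $y$ beyond $k_{j+1}^2$ with $e^n=0$. Lemma 5, the first part and (14) give, for $l_j^2\le n\le k_{j+1}^2$,

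$$\|x^n-x^*\|\le C(R_j+b_{j-1})\exp\big(-cb_jH(l_j^2,n)\big)+Cb_j.\tag{16}$$

By the second condition in (15), $R_{j+1}\le b_j(R_j+C)$ for large $j$. Hence $R_j$ is bounded, and then $R_{j+1}=O(b_j)$. The first part and (16) finish the proof. ∎

*Proof of Theorem 2.* The formula for $a$ in (9) is continuous at each $T_j$. It is nonincreasing and $k^Na(k)$ is nondecreasing, so $a(k)\le2^Na(2k)$. In epoch $j$ we have $\sqrt k\,a(k)\le T_j^{-1/(2N)}$, and the sum of $a(k)^2$ is $O(T_j^{-1/N})$. Moreover, $a(k)=1/T_j$ for $T_j\le k\le T_j^{2-1/N}$. This proves (10) and the summability claims.

Take $b_j=T_j^{-(1-2/N)}$, $k_j=\sqrt{T_j}$ and $l_j=\lceil\sqrt{2T_j/\lambda}\rceil$. Since $\lambda n/2\le\nu(n,i)\le n$, the agents use the parameters required in Lemma 6 for large $j$. The conditions (15) hold because
$$H(k_j^2,l_j^2)\le\frac{l_j^2}{T_j}=O(1),\qquad b_jH(l_j^2,k_{j+1}^2)\ge cT_j^{1/N},\qquad a(l_j^2)\log k_{j+1}\le\frac{\log T_j}{T_j}.$$
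For $T_j\le n\le T_{j+1}$ the error is therefore $O(b_{j-1})$. As $T_{j+1}=T_{j-1}^4$, we have $b_{j-1}\le n^{-(1-2/N)/4}$. ∎

*Proof of Theorem 3.* The step size satisfies (10). Let $s_j$ be the first $n$ with $\max_i\nu(n,i)\ge2^j$. Then $2^j\le s_j\le C2^j$ and $s_{j+1}-s_j\ge2^j$. Take $b_j=2^{-j(1/2-2\varepsilon)}$, $k_j=\lfloor\sqrt{s_j}\rfloor$ and $l_j=k_j+2$.

For large $j$, the AoI bound gives $\hat\nu(n,i)\ge2^{j-1}$ when $n\ge k_j^2$, and $\hat\nu(n,i)\ge2^j$ when $n\ge l_j^2$. Also $\hat\nu(n,i)<2^{j+1}$ when $n<k_{j+1}^2$. So the agents use the parameters required in Lemma 6. The conditions (15) hold because
$$H(k_j^2,l_j^2)\to0,\qquad b_jH(l_j^2,k_{j+1}^2)\ge c2^{j\varepsilon},\qquad a(l_j^2)\log k_{j+1}\le Cj2^{-j(1/2+\varepsilon)}.$$
For $k_j^2\le n\le k_{j+1}^2$ the error is therefore $O(b_{j-1})=O(n^{-1/2+2\varepsilon})$. ∎
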